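# The Price of Weak Convexity in Meta-Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-modeling fits a function to noisy samples and then optimizes the fit. Weakly convex functions have been proposed for this task because they are as easy to estimate as convex ones. We show that locating their critical points can be polynomially harder, and we determine by how much. Fix $d\ge2$. Let $f:[0,1]^d\to[-1,1]$ be 1-Lipschitz with $f+\rho\|\cdot\|^2$ convex, observed at uniform random points in standard Gaussian noise. For small $\delta$ and $\varepsilon$, getting within $\delta$ of a point of slope at most $\varepsilon$ takes $\kappa\,\varepsilon^{-(d+1)}\delta^{-(d+2)}$ samples, up to constants and powers of $\log(e\kappa)$. Here $\kappa$ is $\sqrt{\rho\delta/\varepsilon}$ clipped to $[1,1/\varepsilon]$. For fixed $\delta$ and $0<\rho<\infty$, the exponent of $1/\varepsilon$ is thus $d+3/2$, halfway between $d+1$ for convex functions and $d+2$ for general Lipschitz functions. The factor $\kappa$ disappears, up to logarithms, if the sample locations can be chosen in advance.

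## 1 Introduction

A regression function is often estimated in order to be optimized. When the data have already been collected, the usual approach is to fit a surrogate and minimize it. This is known as meta-modeling [Hannah et al., 2014]. The surrogate should be flexible enough to describe the truth, yet structured enough to be estimated and minimized.

Sun & Yu [2019] proposed weakly convex functions for this role. These are universal approximators, and they become convex after adding a quadratic. Since a known quadratic can also be added to the responses, the theory of convex regression carries over, which Sun & Yu describe as an apparently free lunch. Their §6.4 extends the argument to meta-modeling, observing that the proximal point algorithm finds a critical point of the estimate. It leaves open how good that point can be for the *true* function. Adding a quadratic does not answer this question, because it moves the critical points.

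Earlier work treats related problems. Under random design, the minimizer of a strongly convex function of smoothness $\beta\ge2$ can be estimated at the optimal rate $n^{-(\beta-1)/(2\beta+d)}$ [Tsybakov, 1990; Akhavan et al., 2024]. Cai et al. [2024] give sharp results for univariate convex functions without smoothness. For weakly convex functions, the complexity of approaching critical points has been studied with sequential subgradient queries [Davis & Drusvyatskiy, 2019; Li & Pan, 2026]. For general Lipschitz functions, the number of such queries must grow exponentially with the dimension [Kornowski & Shamir, 2022]. In fixed dimension there is a detailed theory for smooth functions and exact queries [Vavasis, 1993; Bubeck & Mikulincer, 2020; Hollender & Zampetakis, 2023; Zhou et al., 2025]. We know of no earlier matching bounds for critical points of nonsmooth, nonconvex functions from passively collected data.

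*We determine this sample complexity up to logarithms, for bounded Lipschitz functions with any modulus of weak convexity, under uniform design and Gaussian noise in fixed dimension $d\ge2$.* The lower bound applies to every procedure, so it limits any improvement of weakly convex meta-modeling. It exceeds the sample complexity of convex functions by a polynomial factor once the modulus is large relative to the required accuracy.

In §2 we explain the effect on a planar example, and in §3 we give the definitions. The main theorem and the hard functions are in §4, and a nearly optimal procedure is in §5. In §6 we identify two settings where the extra cost disappears, and we show that the modulus need not be known. We conclude in §7. All proofs are in the appendices.

## 2 Motivating Example

This section is informal. Consider the convex function $f(t,z)=|z|+2\varepsilon t$, a valley with steep walls and a gently tilted floor. Over a distance $\delta$ the floor drops by about $r=\varepsilon\delta$. The bottom of the valley can be refilled so that this stretch tilts the other way, without changing the higher parts of the walls. Only samples within about $r$ of the floor then reveal the tilt. We need about $r^{-2}$ of them in a strip of area $\delta r$, so $n\approx1/(\delta r^3)$.

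A weakly convex valley can wind. The function $|z-\alpha(t)|$ becomes convex after adding $\rho t^2$ whenever $|\alpha''|\le2\rho$. Such a valley can leave a straight strip of width $r$ after a distance $w\approx\sqrt{r/\rho}$. Averaging over straight strips now requires $n\approx1/(wr^3)$, which is larger by the factor $\delta/w\approx\sqrt{\rho\delta/\varepsilon}$.

It is not clear that this loss is necessary. One could try to pool the $\delta/w$ pieces without locating the valley in any of them. For $|z-\alpha(t)|+m(t)$ this is easy, since averaging the two walls cancels $\alpha$ and reveals $m$. Our lower bound constructs valleys for which no method of pooling gains more than a power of a logarithm.

## 3 Weakly Convex Functions and Critical Points

Fix $d\ge2$ and let $\mathbb X=[0,1]^d$, with the Euclidean norm. Constants $c,C,c_0,C_0,\dots$ are positive and depend only on $d$.

For $0\le\rho<\infty$, let $\mathcal F_\rho$ consist of the 1-Lipschitz functions $f:\mathbb X\to[-1,1]$ such that $f+\rho\|\cdot\|^2$ is convex [Vial, 1983]. In the convention of Sun & Yu, these have modulus at least $-\rho$. For $\mathcal F_\infty$ we drop the convexity condition.

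The *slope* of $f$ at $v\in\mathbb X$ is
$$|\nabla f|(v)=\limsup_{\mathbb X\ni v'\to v}\frac{(f(v)-f(v'))_+}{\|v-v'\|}.$$
For weakly convex $f$ and interior $v$, it is the smallest norm of a subgradient. We call $x\in\mathbb X$ *$(\delta,\varepsilon)$-critical* if some $v\in\mathbb X$ has $\|v-x\|\le\delta$ and $|\nabla f|(v)\le\varepsilon$. This is the usual notion of being near an approximately stationary point. We use the following form of the variational principle of Ekeland [1974].

**Lemma 1.** *Suppose $f$ is continuous and $x$ is not $(\delta,\varepsilon)$-critical. If $u\in\mathbb X$, $s>0$ and $\|u-x\|+s\le\delta$, then some $v\in\mathbb X$ satisfies $\|v-u\|=s$ and $f(v)\le f(u)-\varepsilon s$.*

We observe $y_i=f(x_i)+\xi_i$ for $i=1,\dots,n$. The $\xi_i$ are independent standard normal variables, independent of the design. Except in §6.2, the $x_i$ are independent and uniform on $\mathbb X$.

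Let $n^*(\rho,\delta,\varepsilon)$ be the smallest $n$ for which some procedure, possibly randomized, returns a $(\delta,\varepsilon)$-critical point with probability at least $2/3$ for every $f\in\mathcal F_\rho$. Put
$$N=\frac1{\varepsilon^{d+1}\delta^{d+2}},\qquad \kappa=\max\Big\{1,\ \min\Big\{\sqrt{\frac{\rho\delta}{\varepsilon}},\ \frac1\varepsilon\Big\}\Big\},\qquad \Lambda=\log(e\kappa).$$

## 4 The Price of Weak Convexity

**Theorem 1.** *There are constants $c_0,c,C$ such that for all $\delta,\varepsilon\in(0,c_0]$ and $\rho\in[0,\infty]$,*
$$c\,N\kappa\,\Lambda^{-(4d+9)}\ \le\ n^*(\rho,\delta,\varepsilon)\ \le\ C\,N\kappa\,\Lambda^{d+2}.$$

In particular, convex functions need $\Theta(N)$ samples. The logarithms involve only the price $\kappa$ itself. Hence, as $\varepsilon\to0$, the ratio $n^*(\rho,\delta,\varepsilon)/n^*(0,\delta,\varepsilon)$ stays bounded if and only if $\rho\delta/\varepsilon$ does. For fixed $\delta\le c_0$ we obtain three exponents.

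| Class | Sample complexity as $\varepsilon\to0$ |
|---|---|
| Convex, $\rho=0$ | $\varepsilon^{-(d+1)}$ |
| Weakly convex, any fixed $0<\rho<\infty$ | $\varepsilon^{-(d+3/2)}$, up to logarithms |
| Lipschitz, $\rho=\infty$ | $\varepsilon^{-(d+2)}$, up to logarithms |

We now describe the hard functions, for $\kappa$ above a large constant $\kappa_0$. Center the cube at the origin and write $x=(t,z)\in\mathbb R\times\mathbb R^{d-1}$. Fix three smooth functions:

- $\beta\ge0$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\beta(s-j)=1$;
- $\chi:\mathbb R^{d-1}\to[0,1]$, equal to 1 for $\|u\|\le1/2$ and to 0 for $\|u\|\ge3/4$;
- $\psi$, supported in $[-4,4]$, with $\psi(s)=s$ on $[-2,2]$.

Let $A=1+\max|\psi'|$. Let $H(u)=\|u\|^2/2$ for $\|u\|\le1$, and $H(u)=\|u\|-1/2$ otherwise. For a small constant $\eta$, chosen in Appendix A.2, set
$$\begin{gathered}
q=\lceil\log_2(200\kappa)\rceil,\qquad K=250q^2/\eta,\qquad \gamma=10\sqrt d\,\varepsilon,\qquad \Gamma=10\sqrt d\,K^2/\eta,\\
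R=\Gamma\varepsilon\delta,\qquad J=\lfloor4\kappa/\Gamma\rfloor,\qquad W=4\delta/J .
\end{gathered}$$
The valley has width $R$ and winds on the length scale $W$. For $a\in[-\eta,\eta]^{2J+1}$, put
$$\alpha_a(t)=\sum_{|j|\le J}a_j\beta(t/W-j),\qquad b(t)=\eta K^{-2}\psi(t/\delta).$$
With $u=z/R$ and $\alpha=\alpha_a(t)$, define
$$P_a^\pm=\chi(u)\Big[-\alpha u_1+\tfrac12\alpha^2\pm b(t)\cos\big(K(u_1-\alpha)\big)\Big],\tag{1}$$
$$f_a^\pm(t,z)=\frac1{2\sqrt d}\Big[RH(u)+RP_a^\pm+A\gamma(|t|-2\delta)_+\Big].\tag{2}$$
The first two terms in (1) move the floor of the valley to $u=\alpha e_1$. The third is a ripple that travels with the valley, and its sign decides the tilt of the floor.

**Lemma 2.** *For $\kappa\ge\kappa_0$, each $f_a^\pm$ belongs to $\mathcal F_\rho$. Every $(\delta,\varepsilon)$-critical point of $f_a^+$ has $t<0$, and every one of $f_a^-$ has $t>0$.*

Draw the $a_j$ independently, each as the average of $q+2$ independent uniform variables on $[-\eta,\eta]$. Divide the valley into the $M=2J+2$ blocks
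$$E_j=\{jW\le t<(j+1)W,\ \|z\|\le R\},\qquad -J-1\le j\le J.$$

**Lemma 3.** *Let $\kappa\ge\kappa_0$, and fix a design with at most $n_0=1/(32qR^2)$ points in each block. The laws of the responses under $f_a^+$ and $f_a^-$, averaged over $a$, are at total variation distance at most $0.15$.*

Reversing the ripple is the same as shifting it by half a period relative to the walls. A short stretch of data cannot locate the walls that precisely. The difficulty is that the valley is continuous, so an observer might follow the phase of the ripple from block to block. We cannot prevent this by switching the ripple off between blocks, since that would create critical points. Instead, we show that the noise itself effectively erases a random half of the blocks.

Hiding a nonsmooth functional with two mixtures goes back to Lepski et al. [1999]. Random paths are used in the lower bounds of Arias-Castro et al. [2008] and Bubeck & Mikulincer [2020]. The comparison with erasures is in the spirit of information percolation [Polyanskiy & Wu, 2020].

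## 5 Finding Critical Points

Our procedure averages the responses over thin tubes. Similar multiscale strips were used to detect filaments by Arias-Castro et al. [2006].

Let $\Delta$ be the power of two in $(\delta/(200d),\,\delta/(100d)]$. The closed cubes of the $\Delta$-grid in $\mathbb X$ are called *cells*. Given a power of two $r\le\Delta$, let $w(r)$ be the largest power of two $w\in[r,\Delta]$ with $\rho w^2\le r$. If there is none, let $w(r)=r$.

A *box* of direction $i$ is a product of intervals, contained in $\mathbb X$, with endpoints in $w\mathbb Z$. Its $i$th side has length $w$ and its other sides have length $2w$. Let
$$U_i=\{v:\ v_i=0,\ \ 0\le v_j\le r\text{ for }j\ne i\}.$$
A *tube* of the box $B$ is a set
$$T_\theta=[\theta_0,\theta_1]+U_i\subseteq B,$$
where $\theta_0$ and $\theta_1$ lie on the lower and upper faces of $B$ in direction $i$. The admissible pairs $\theta=(\theta_0,\theta_1)$ form a convex body $\Theta_B$ of dimension $2d-2$.

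Each tube has design probability $p=wr^{d-1}$. Let $F(\theta)$ be the mean of $f$ on $T_\theta$, and estimate it by
$$\hat F(\theta)=\frac1{np}\sum_{k=1}^ny_k\mathbf 1\{x_k\in T_\theta\}.$$

**Lemma 4.** *Let $f\in\mathcal F_\rho$ and $w=w(r)$. Suppose $x$ is not $(\delta,\varepsilon)$-critical, and let $u\in\mathbb X$ satisfy $\|u-x\|\le\delta/10$. Then there is a tube, contained in the ball of radius $0.7\delta$ about $x$ and with $\theta_0,\theta_1\in(r\mathbb Z)^d$, such that $F(\theta)\le f(u)-\varepsilon\delta/2+Cr$.*

So when $r$ is a small multiple of $\varepsilon\delta$, a tube of nearly minimal mean is near a point of small slope. A union bound over all tubes would cost a factor $\log n$. Algorithm 1 avoids this by using exponential weights. Its first step exploits the concentration of Gibbs measures near the minimum of a convex function, a fact familiar from simulated annealing [Kalai & Vempala, 2006].

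> **Algorithm 1.** Input: the data, $\Delta$, $r$, $w=w(r)$ and a temperature $\tau$.
>
> 1. For each box $B$, compute
> $$\hat m(B)=r\log\frac{\int_{\Theta_B}e^{-\hat F(\theta)/r}\,d\theta}{\int_{\Theta_B}e^{-2\hat F(\theta)/r}\,d\theta}.$$
> 2. For each cell $Q$, let $\hat m(Q)$ be the minimum of $\hat m(B)$ over the boxes meeting $Q$.
> 3. Draw a cell with probability proportional to $e^{-\hat m(Q)/\tau}$ and return its center.

**Lemma 5.** *There is a constant $C_1$ with the following property. If $f\in\mathcal F_\rho$, $npr^2\ge C_1$ and $\tau\ge C_1r\log(e\Delta/w)$, then the output of Algorithm 1 fails to be $(\delta,\varepsilon)$-critical with probability at most $Ce^{-\varepsilon\delta/(2\tau)}$.*

The upper bound in Theorem 1 follows with $\tau\asymp\varepsilon\delta$ and $r\asymp\varepsilon\delta/\Lambda$.

## 6 When Is Weak Convexity Free?

### 6.1 The proximal criterion

The proximal point algorithm suggests one particular way to couple $\delta$ and $\varepsilon$. For $0<\rho<\infty$, define
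$$\operatorname{prox}(x)=\arg\min_{v\in\mathbb X}\big\{f(v)+2\rho\|v-x\|^2\big\},\qquad \mathcal G(x)=4\rho\|x-\operatorname{prox}(x)\|.$$
The quantity $\mathcal G$ is the gradient norm of the Moreau envelope, the criterion of Davis & Drusvyatskiy [2019].

**Theorem 2.** *Let $0<\rho<\infty$ and $0<\varepsilon\le c_0\min\{1,\rho\}$. The sample size needed to return $\hat x$ with $\mathcal G(\hat x)\le\varepsilon$, with probability at least $2/3$ for every $f\in\mathcal F_\rho$, is $\Theta(\rho^{d+2}\varepsilon^{-(2d+3)})$.*

This criterion corresponds to $\delta=\varepsilon/\rho$, the boundary of the range where $\kappa=1$. For fixed $\rho$, its optimal rate is $n^{-1/(2d+3)}$, with no logarithm.

### 6.2 Choosing the design

Define $n^\circ(\rho,\delta,\varepsilon)$ like $n^*$, but let the procedure choose all of $x_1,\dots,x_n$, possibly at random, before seeing any response.

**Theorem 3.** *For all $\delta,\varepsilon\in(0,c_0]$ and $\rho\in[0,\infty]$,*
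$$cN\le n^\circ(\rho,\delta,\varepsilon)\le CN\Lambda^{d+1}.$$

The design puts every sample on the faces of the cells, which a valley must cross however it winds. This is the flow-trapping idea of Bubeck & Mikulincer [2020], used with grids of barriers by Zhou et al. [2025]. By Theorems 1 and 3, uniform sampling is an optimal design for convex functions up to a constant. For weakly convex functions it loses the factor $\kappa$, up to logarithms.

### 6.3 Adaptation to the modulus

Sun & Yu learn the modulus from the data. Here too, it need not be known.

Consider the tubes for all powers of two $1/n\le r\le w\le\Delta$, keeping those with $\theta_0,\theta_1\in(r\mathbb Z)^d$ and $np\ge\log n$. For a large constant $C_2$, return any point of a tube minimizing
$$\hat F(\theta)+C_2\sqrt{\frac{\log n}{np}}.\tag{3}$$
This rule uses only $\delta$ and the data. For fixed $d$, it takes time polynomial in $n$.

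**Theorem 4.** *Let $\delta,\varepsilon\in(0,c_0]$, $\rho\in[0,\infty]$ and $f\in\mathcal F_\rho$. If $n\ge2$ and $n/\log n\ge CN\kappa$, then rule (3) returns a $(\delta,\varepsilon)$-critical point with probability at least $1-1/n$.*

## 7 Conclusions

Weak convexity costs little when the goal is to estimate a function. When the goal is to locate a critical point of a bounded Lipschitz function from uniform noisy samples, it costs the factor $\kappa$, up to logarithms. At a fixed spatial resolution, any fixed positive $\rho$ gives up half of the advantage that convexity has in the exponent. We have not determined the exact power of $\Lambda$, nor whether the least squares estimate of Sun & Yu attains these bounds.

## A Proofs of the Lower Bounds

### A.1 Convex functions under any design

We prove $n^\circ\ge cN$ by filling the bottom of a cone in two ways. This is a multivariate relative of the water-filling construction of Cai et al. [2024].

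Define the norm $|x|_*=\big(16\varepsilon^2t^2+\|z\|^2/(4d)\big)^{1/2}$. For small $c_0$ it satisfies $4\varepsilon\|x\|\le|x|_*\le\|x\|/(2\sqrt d)$. Let $v=(2\delta,0)$ and $h=|v|_*=8\varepsilon\delta$, and put
$$g_\pm(x)=\max\big\{|x|_*,\ h+\tfrac12|x\mp v|_*\big\}.$$
These functions are convex, with $g_\pm(\pm v)=h$ and $g_\pm(x)\ge h+2\varepsilon\|x\mp v\|$. Also $|g_+-g_-|\le h$, and the two agree outside the ellipsoid $E=\{|x|_*<3h\}$. Its volume is at most $C\delta(\varepsilon\delta)^{d-1}$.

For $o\in[1/4,3/4]^d$, the function $g_\pm(\cdot-o)$ belongs to $\mathcal F_0\subseteq\mathcal F_\rho$. By convexity, its slope is at least $2\varepsilon$ except at $o\pm v$. The two functions therefore have disjoint sets of $(\delta,\varepsilon)$-critical points.

Fix any design distribution. Averaging over $o$ shows that, for some $o$, the expected number of design points in $o+E$ is at most $2^dn\operatorname{vol}(E)$. The Kullback–Leibler divergence between the two laws of the data is then at most $2^{d-1}h^2n\operatorname{vol}(E)\le Cn/N$. A successful procedure forces their total variation distance to be at least $1/3$. Pinsker's inequality gives $n\ge cN$.

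This is the lower bound of Theorem 3. Since $n^*\ge n^\circ$, it also gives the lower bound of Theorem 1 for $\kappa<\kappa_0$. ∎

### A.2 Proof of Lemma 2

*Parameters.* Since $\kappa>1$, we have $\kappa\le1/\varepsilon$ and $\kappa^2\le\rho\delta/\varepsilon$. The constant $\kappa_0$ is chosen after $\eta$. As $\Gamma\asymp(\log\kappa)^4$, we may assume $\Gamma\le\kappa/2$, so that $\Gamma\delta/\kappa\le W\le2\Gamma\delta/\kappa$. For large $\kappa_0$ it follows that
$$R\le W\le\delta,\qquad \rho W^2\ge R,\qquad K\gamma\le\Gamma\varepsilon\le1,\qquad A\gamma\le\tfrac12.\tag{4}$$

Regard $P=P_a^\pm$ as a function of $(s,u)=(t/W,z/R)$. In these variables, $\alpha$ and its first two derivatives are bounded by $C\eta$. Since $W\le\delta$, the function $b$ and its first two derivatives are bounded by $C\eta K^{-2}$. The derivatives of the cosine of order at most two are bounded by $CK^2$.

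Hence $P$ and its derivatives of order at most two are bounded by $C\eta$, with $C$ independent of $\eta$ and $K$. Fix $\eta\le1/4$ so small that $|P|$, $\|\nabla P\|$, $\|\nabla^2P\|$, $|b|$ and $|d\alpha/ds|$ are all at most $1/2$.

*Membership in $\mathcal F_\rho$.* Write $g=2\sqrt d\,f_a^\pm$. The function $s^2/2+H(u)+P$ has Hessian at least $I/2$ where $\|u\|<1$. It equals $s^2/2+H(u)$ where $\|u\|>3/4$. It is therefore locally convex everywhere, and hence convex. Thus $g+Rt^2/(2W^2)$ is convex. By (4), so are $g+\rho\|x\|^2$ and $f_a^\pm+\rho\|x\|^2$.

The three terms in the bracket of (2) have Lipschitz constants at most $1$, $1/2$ and $1/2$ in $x$. Moreover $|g(0)|\le1$, so $|g|\le1+\sqrt d\le2\sqrt d$ on the cube. Hence $f_a^\pm\in\mathcal F_\rho$.

*Slopes.* For $\|u\|\le1/2$,
$$H(u)+P=\tfrac12\|u-\alpha e_1\|^2\pm b(t)\cos\big(K(u_1-\alpha)\big).$$
For fixed $t$, the convex function $H+P$ is therefore minimized at $u=\alpha e_1$. Write $v=u-\alpha e_1$, and note that $K\ge4$.

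Suppose $\|v\|\ge1/K$. Along any ray from $\alpha e_1$, the derivative of $H+P$ is nondecreasing. By the Hessian bound, it is at least $1/(2K)$ at distance $1/K$. Moving $z$ toward $R\alpha e_1$ shows that $|\nabla g|\ge1/(2K)\ge\gamma/2$.

Suppose $\|v\|<1/K$. Keep $v$ fixed and follow the curve $t\mapsto(t,R\alpha_a(t)e_1+Rv)$. For $|t|\le1/2$ it stays in the cube and in $\{\|u\|\le1/2\}$, and its speed is at most 2. Since $Rb(t)=\gamma\delta\psi(t/\delta)$, along this curve
$$g=\tfrac12R\|v\|^2\pm\gamma\delta\cos(Kv_1)\,\psi(t/\delta)+A\gamma(|t|-2\delta)_+,$$
where $1/2\le\cos(Kv_1)\le1$. This expression decreases at rate at least $\gamma/2$ as $t$ moves toward $\mp2\delta$ from either side. So $|\nabla g|\ge\gamma/4$ unless $t=\mp2\delta$.

Thus $|\nabla f_a^\pm|\ge\gamma/(8\sqrt d)>\varepsilon$ off the hyperplane $t=\mp2\delta$, which proves the lemma. ∎

### A.3 Proof of Lemma 3

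Let $f_0$ be (2) with $P_a^\pm$ removed. In this proof, $\mathbb P_0$ and $\|\cdot\|_1$ refer to the law of the responses under $f_0$. Let $\zeta_j$ be the vector of residuals $y_i-f_0(x_i)$ for $x_i\in E_j$. Under $\mathbb P_0$ these are independent standard normal vectors. Outside the blocks, $f_a^\pm=f_0$.

*Step 1: separating position from phase.* For complex $a$ and real $a'$, define
$$\mu^\pm(x;a,a')=\frac{R\chi(u)}{2\sqrt d}\Big[-\alpha_a(t)u_1+\tfrac12\alpha_a(t)^2\pm b(t)\cos\big(K(u_1-\alpha_{a'}(t))\big)\Big].$$
Then $f_a^\pm=f_0+\mu^\pm(\cdot\,;a,a)$. Let $\mu_j^\pm$ be the vector of values of $\mu^\pm$ at the design points in $E_j$. It involves only the coordinates $j$ and $j+1$ of $a$ and $a'$. If $\max_i|a_i|\le2$, then $|\mu^\pm|\le2R$, and so
$$\|\mu_j^\pm\|^2\le4R^2n_0=\frac1{8q}.\tag{5}$$

Using the bilinear dot product, put
$$\ell_j^\pm(a,a')=\exp\big(\mu_j^\pm\cdot\zeta_j-\tfrac12\mu_j^\pm\cdot\mu_j^\pm\big),\qquad h_j^\pm=2\ell_j^\pm-1.$$
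These are entire functions of $a$. Under (5), we have $\|\ell_j^\pm\|_1=\exp(\|\operatorname{Im}\mu_j^\pm\|^2/2)\le2$, and hence
$$\|h_j^\pm\|_1\le5.\tag{6}$$

If $a$ is also real, then $h_j^\pm$ has mean 1 and is at least $-1$. It is negative only if $\mu_j^\pm\cdot\zeta_j<-\log2+1/16<-1/2$. By (5) and the Gaussian tail bound, this has probability at most $e^{-q}$. So for real $a$,
$$\|h_j^\pm\|_1\le1+2e^{-q}.\tag{7}$$

*Step 2: short stretches do not reveal the sign.* For an interval $I$ of block indices, let
$$V_I^\pm=\mathbb E_a\prod_{j\in I}h_j^\pm(a,a).$$
We claim that
$$\|V_I^+-V_I^-\|_1\le2^{-q}\qquad\text{whenever }|I|\le q.\tag{8}$$

In this step, $a$ and $a'$ denote only the at most $q+1$ coordinates involved in $I$. Let $\varphi$ be their prior density, and set
$$D(a,a')=\prod_{j\in I}h_j^+(a,a')-\prod_{j\in I}h_j^-(a,a'),\qquad \Phi(a,a')=\varphi(a)D(a,a').$$
Let $\mathbf 1$ be the all-ones vector and $\omega=\pi/K$. On the support of $b$ we have $\sum_{|j|\le J}\beta(t/W-j)=1$. Adding $\omega\mathbf 1$ to $a'$ therefore exchanges $\mu^+$ and $\mu^-$ on these blocks, so $D(a,a'+\omega\mathbf 1)=-D(a,a')$. A change of variables gives, for every integer $l$,
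$$V_I^+-V_I^-=\int\Phi(a,a)\,da=(-1)^l\int\Phi(a+l\omega\mathbf 1,a)\,da.$$

Average this identity over $l=0,\dots,q$ with weights $2^{-q}\binom ql$. The result is a $q$th finite difference. Writing $\partial$ for the derivative in the first argument in direction $\mathbf 1$, we get
$$V_I^+-V_I^-=\big(-\tfrac12\big)^q\int_{[0,\omega]^q}\int(\partial^q\Phi)\big(a+(s_1+\dots+s_q)\mathbf 1,\ a\big)\,da\,ds.\tag{9}$$

We bound the derivatives of the two factors of $\Phi$. The density of one $a_j$ is a convolution of $q+2$ uniform densities, so it is $q$ times continuously differentiable. The distributional derivative of each uniform density has total variation $(q+2)/\eta$. Hence, for $k\le q$,
$$\int|\partial^k\varphi|\le\big((q+1)(q+2)/\eta\big)^k\le(6q^2/\eta)^k.$$
For $a$ in the support of $\varphi$ and any real $a'$, apply Cauchy's formula to $\lambda\mapsto D(a+\lambda\mathbf 1,a')$ on the unit circle. By (6) and the independence of the blocks,
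$$\|\partial^kD(a,a')\|_1\le2\cdot5^q\,k!\le2\cdot5^qq^k\qquad(k\le q).$$
Leibniz's rule now gives
$$\int\sup_{a'}\|\partial^q\Phi(a,a')\|_1\,da\le2\cdot5^q\,(7q^2/\eta)^q.$$
Substituting into (9),
$$\|V_I^+-V_I^-\|_1\le2\Big(\frac{35\pi q^2}{2\eta K}\Big)^q\le2\cdot4^{-q}\le2^{-q}.$$

*Step 3: erasing blocks.* The two mixtures have densities $L^\pm=\mathbb E_a\prod_j\ell_j^\pm(a,a)$ with respect to $\mathbb P_0$. Let $S$ be a uniformly random subset of the $M$ block indices, and call its maximal intervals *runs*. Since $\ell_j^\pm=(1+h_j^\pm)/2$,
$$L^\pm=\mathbb E_S\,\mathbb E_a\prod_{j\in S}h_j^\pm(a,a)=\mathbb E_S\prod_{I\text{ run of }S}V_I^\pm.$$
The second equality holds because distinct runs involve disjoint coordinates of $a$. The factors $V_I^\pm$ need not be positive. However, factors from distinct runs are independent under $\mathbb P_0$, so their $L^1$ norms multiply.

We have $M\le10\kappa\le2^q/20$. By (7), any product of such factors over distinct runs has norm at most $(1+2e^{-q})^M\le2$.

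If every run of $S$ has length at most $q$, telescoping and (8) give
$$\Big\|\prod_IV_I^+-\prod_IV_I^-\Big\|_1\le2M2^{-q}.$$
Otherwise this norm is at most 4, and that case has probability at most $M2^{-q}$. Therefore $\|L^+-L^-\|_1\le6M2^{-q}\le0.3$, and the total variation distance is at most $0.15$. ∎

### A.4 The lower bound in Theorem 1

By A.1, we may assume $\kappa\ge\kappa_0$. Each block has volume at most $2^{d-1}WR^{d-1}$. Suppose that
$$n\le n_1:=\frac{n_0}{2^dWR^{d-1}}.$$
The number of design points in a block is binomial with mean at most $n_0/2$. By Chebyshev's inequality, it exceeds $n_0$ with probability at most $2/n_0$. Since $R\le\Gamma/\kappa$, the probability that this happens in some block is at most
$$2M/n_0\le640\,q\,\Gamma^2/\kappa\le0.1,$$
provided $\kappa_0$ is large.

By Lemma 3, the two mixture laws of the full data are then within $1/4$ in total variation. By Lemma 2, a successful procedure returns a point with $t<0$ with probability at least $2/3$ under one mixture and at most $1/3$ under the other. This is impossible.

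Finally, $W\le2\Gamma\delta/\kappa$, $\Gamma\le Cq^4$ and $q\le C\Lambda$. Hence
$$n^*>n_1=\frac1{2^{d+5}\,q\,WR^{d+1}}\ge\frac{cN\kappa}{q\,\Gamma^{d+2}}\ge\frac{c'N\kappa}{\Lambda^{4d+9}}.\qquad∎$$

## B Proofs of the Upper Bounds

### B.1 Proof of Lemma 1

Let $v$ minimize $f+\varepsilon\|\cdot-u\|$ over the points of $\mathbb X$ within distance $s$ of $u$. If $\|v-u\|<s$, then $f(v)-f(v')\le\varepsilon\|v-v'\|$ for all nearby $v'\in\mathbb X$. This would make $x$ a $(\delta,\varepsilon)$-critical point. So $\|v-u\|=s$, and comparison with $u$ gives $f(v)+\varepsilon s\le f(u)$. ∎

### B.2 Proof of Lemma 4

Applying Lemma 1 twice gives $v,v'\in\mathbb X$ with
$$\|v-u\|=\delta/2,\qquad\|v'-v\|=2\sqrt d\,w,\qquad f(v')\le f(v)\le f(u)-\varepsilon\delta/2.$$
On the segment $[v,v']$ we have $f\le f(v)+Cr$. This follows from weak convexity if $\rho w^2\le r$, and from the Lipschitz condition if $w=r$.

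Choose $i$ maximizing $|v'_i-v_i|$, which is then at least $2w$. Along some subsegment, the $i$th coordinate runs exactly through an interval of the $w$-grid. Each other coordinate varies by at most $w$ on it. The subsegment therefore joins the lower and upper faces of a box of direction $i$.

Round the other coordinates of its endpoints down to $r\mathbb Z$, subtracting $r$ from any that equal the upper end of the corresponding side of the box. This gives a tube containing the subsegment, all of whose points are within $\sqrt d\,r$ of it. Hence $F(\theta)\le f(v)+Cr$. Every point of the tube is within $\delta/10+\delta/2+3\sqrt d\,\Delta\le0.7\delta$ of $x$. ∎

### B.3 Proof of Lemma 5

*One tube.* Use $e^s\le1+s+s^2e^{|s|}/2$ and $|y_k|\le1+|\xi_k|$. For $|\lambda|\le np$, independence of the samples gives
$$\mathbb E\,e^{\lambda(\hat F(\theta)-F(\theta))}\le e^{C_0\lambda^2/(np)}.\tag{10}$$
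If $C_1$ is large, (10) applies to all $|\lambda|\le2/r$, and its right side is then at most $e$.

*One box.* On a box $B$, the function $f$ is uniformly within $Cr$ of a convex function. If $\rho w^2\le r$, take $f+\rho\|\cdot-x_B\|^2$ for a point $x_B\in B$. If $w=r$, take a constant.

Now $F(\theta)$ is the mean of $f((1-s)\theta_0+s\theta_1+v)$ over uniform $s\in[0,1]$ and $v\in U_i$. So $F$ is also within $Cr$ of a convex function on $\Theta_B$. Let $\theta^*$ minimize $F$ and put $m(B)=F(\theta^*)$. Then
$$F\big((\theta+\theta^*)/2\big)\le\big(F(\theta)+m(B)\big)/2+Cr.$$

Let $Z(\lambda)=\int_{\Theta_B}e^{-\lambda F}$. We have
$$c\,e^{-m(B)/r}Z(1/r)\le Z(2/r)\le e^{-m(B)/r}Z(1/r).\tag{11}$$
The upper bound uses $F\ge m(B)$. For the lower bound, restrict the integral $Z(2/r)$ to $(\Theta_B+\theta^*)/2$ and use the preceding inequality.

Define $\hat Z$ in the same way from $\hat F$. For $\lambda\in\{1/r,2/r\}$, the ratio $Y=\hat Z(\lambda)/Z(\lambda)$ is the mean of $e^{-\lambda(\hat F-F)}$ under a deterministic probability measure on $\Theta_B$. By (10), $\mathbb EY\le e$. By Jensen's inequality and (10), $\mathbb EY^{-1}\le e$. Thus $\mathbb Ee^{|\log Y|}\le2e$. Together with (11) and the Cauchy–Schwarz inequality, this yields
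$$\mathbb E\exp\big(|\hat m(B)-m(B)|/(2r)\big)\le C.$$

*One cell.* Let $m(Q)$ be the minimum of $m(B)$ over the boxes meeting $Q$, and let $X_Q=|\hat m(Q)-m(Q)|$. There are at most $C(\Delta/w)^d$ such boxes, so $\mathbb Ee^{X_Q/(2r)}\le C(\Delta/w)^d$. For large $C_1$, the assumption on $\tau$ and Jensen's inequality give
$$\mathbb Ee^{2X_Q/\tau}\le2.\tag{12}$$

*The choice of cell.* Let $\nu(Q)\propto e^{-m(Q)/\tau}$ and $\hat\nu(Q)\propto e^{-\hat m(Q)/\tau}$ be probability distributions on the cells. By Jensen's inequality,
$$\hat\nu(Q)\le\frac{\nu(Q)e^{X_Q/\tau}}{\sum_{Q'}\nu(Q')e^{-X_{Q'}/\tau}}\le\nu(Q)\sum_{Q'}\nu(Q')e^{(X_Q+X_{Q'})/\tau}.$$
By (12) and Cauchy–Schwarz, $\mathbb E\hat\nu(Q)\le2\nu(Q)$.

Call $Q$ *bad* if its center $x$ is not $(\delta,\varepsilon)$-critical. A tube attaining $m(Q)$ contains a point $u$ with $f(u)\le m(Q)$, and $\|u-x\|\le3\sqrt d\,\Delta\le\delta/10$. For bad $Q$, Lemma 4 therefore gives a cell $Q'$, centered within $\delta$ of $x$, with
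$$m(Q')\le m(Q)-\varepsilon\delta/2+Cr.$$
Since $r\le\tau$, we get $\nu(Q)\le Ce^{-\varepsilon\delta/(2\tau)}\nu(Q')$. Each $Q'$ arises from at most $C$ cells, because $\delta/\Delta\le200d$. Summing over the bad cells proves the lemma. ∎

### B.4 The upper bound in Theorem 1

The definition of $w=w(r)$ gives $w\ge r$ and $w\ge\frac12\min\{\Delta,\sqrt{r/\rho}\}$. Hence, for any $k\ge1$,
$$r\ge\varepsilon\delta/k\quad\Longrightarrow\quad\delta/w\le400\,d\,k\,\kappa.\tag{13}$$

Take $\tau=c_1\varepsilon\delta$, with $c_1$ so small that the bound in Lemma 5 is at most $1/3$. Let $r$ be the largest power of two not exceeding $c_2\varepsilon\delta/\Lambda$. For small $c_2$ we have $r\le\Delta$, and (13) gives $\delta/w\le C\Lambda\kappa/c_2$. Therefore
$$r\log(e\Delta/w)\le c_2\big(2+\log(C/c_2)\big)\varepsilon\delta,$$
which is at most $\tau/C_1$ for a small enough constant $c_2$.

Lemma 5 now applies as soon as $n\ge C_1/(wr^{d+1})$. This threshold is at most $CN\kappa\Lambda^{d+2}$. ∎

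### B.5 Proof of Theorem 2

The slope of $f$ at $\operatorname{prox}(x)$ is at most $\mathcal G(x)$. So $\mathcal G(x)\le\varepsilon$ implies that $x$ is $(\varepsilon/\rho,\varepsilon)$-critical.

Conversely, suppose $\|v-x\|\le\delta$ and $|\nabla f|(v)\le\varepsilon'$. The function $\phi=f+2\rho\|\cdot-x\|^2$ has slope at most $\varepsilon'+4\rho\delta$ at $v$, and $\phi-\rho\|\cdot\|^2$ is convex. Hence
$$\rho\|v-\operatorname{prox}(x)\|^2\le\phi(v)-\phi(\operatorname{prox}(x))\le(\varepsilon'+4\rho\delta)\,\|v-\operatorname{prox}(x)\|.$$
This gives $\mathcal G(x)\le4\varepsilon'+20\rho\delta$. So every $(\varepsilon/(24\rho),\varepsilon/24)$-critical point has $\mathcal G\le\varepsilon$.

For both parameter pairs, $\kappa=\Lambda=1$ and $N\asymp\rho^{d+2}\varepsilon^{-(2d+3)}$. Theorem 1 gives both bounds. ∎

### B.6 The upper bound in Theorem 3

Draw the design points independently and uniformly from the union of the faces of the cells, which has area $d(1/\Delta+1)$.

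Replace the boxes by flat ones. Their $i$th side is a single point of $\Delta\mathbb Z\cap[0,1]$, and their other sides are as before. Replace the tubes by the sets $\theta+U_i\subseteq B$, so that $\Theta_B$ is a convex body of dimension $d-1$. Each flat tube has design probability
$$p=\frac{r^{d-1}}{d(1/\Delta+1)}\ge c\,\delta r^{d-1}.$$

Lemma 4 holds for these tubes. Take $v$ as in B.2 and minimize $f$ over a cell containing $v$. An interior minimizer would have slope zero and lie within $\delta$ of $x$, which is excluded. So a minimizer lies on a face. A flat tube with $\theta\in(r\mathbb Z)^d$ that contains it lies within $0.7\delta$ of $x$ and has mean at most $f(v)+\sqrt d\,r$.

The proof of Lemma 5 then applies unchanged, with $F(\theta)$ the mean of $f(\theta+v)$ over $v\in U_i$. With $r$ and $\tau$ as in B.4, the required sample size is $C_1/(pr^2)\le CN\Lambda^{d+1}$. ∎

### B.7 Proof of Theorem 4

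There are at most $n^C$ candidate tubes. Write $\operatorname{pen}(\theta)$ for the second term of (3). Apply (10) with $\lambda=\pm\sqrt{np\log n}$, which is allowed since $np\ge\log n$. For large $C_2$, a union bound shows that, with probability at least $1-1/n$,
$$|\hat F(\theta)-F(\theta)|\le\operatorname{pen}(\theta)\qquad\text{for every candidate.}$$

Choose a power of two $r\asymp\varepsilon\delta$ with $r\le\Delta$, so small that the term $Cr$ in Lemma 4 is at most $\varepsilon\delta/4$. Let $w=w(r)$. By (13), tubes of this shape satisfy $p(\varepsilon\delta)^2\ge c/(N\kappa)$. By the assumption on $n$, those with endpoints in $(r\mathbb Z)^d$ are candidates and have penalty less than $\varepsilon\delta/8$.

Let $\hat\theta$ index the selected tube, and suppose the returned point is not $(\delta,\varepsilon)$-critical. That tube has diameter at most $\delta/10$ and contains a point $u$ with $f(u)\le F(\hat\theta)$. Lemma 4 gives a candidate $\theta$ of the above shape with $F(\theta)\le F(\hat\theta)-\varepsilon\delta/4$. On the event above,
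$$\hat F(\theta)+\operatorname{pen}(\theta)\le F(\theta)+2\operatorname{pen}(\theta)<F(\hat\theta)\le\hat F(\hat\theta)+\operatorname{pen}(\hat\theta).$$
This contradicts the choice of $\hat\theta$. ∎
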